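# Server Momentum Gives Local GD an Õ(1/KR²) Rate for Heterogeneous Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression on data with margin $\gamma$, split arbitrarily among $M$ clients, with $R$ communication rounds and $K$ local steps per round. Crawshaw, Woodworth and Liu proved that Two-Stage Local GD converges at rate $O(1/(\gamma^2KR))$ after $\tilde O(KM/\gamma^4)$ rounds. We obtain the rate $\tilde O(1/(\gamma^2KR^2))$ after $\tilde O(\sqrt M/\gamma)$ rounds, using the same local updates and averaging together with a server momentum over dyadic lags. A second variant, with anchored local steps and weighted averaging, removes the dependence on $M$. For $K$ large enough, it reaches any target loss on every client in $\lceil10/\gamma\rceil$ rounds, whatever the number of clients or samples. Lower bounds show that both round thresholds are optimal in the corresponding classes of algorithms, the first up to logarithmic factors.

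## 1 Introduction

Local Gradient Descent, also called FedAvg (McMahan et al., 2017), saves communication by letting each client take $K$ gradient steps between averaging operations. For general smooth convex objectives with heterogeneous clients, the extra steps do not improve the worst-case rate (Patel et al., 2024). Separable logistic regression behaves differently: Crawshaw et al. (2025a) showed that after a learning rate warmup, the loss decreases like $1/(KR)$.

Their warmup takes a number of rounds proportional to $KM$, and so does the initial phase in the later constant-stepsize analysis of Crawshaw et al. (2025b). Even with the best $K$, both guarantees need order $\epsilon^{-1/2}$ rounds to reach loss $\epsilon$. By comparison, GD with adaptive stepsizes and no local steps needs only $1/\gamma^2$ rounds (Zhang et al., 2025). This leads to our question:

> ***Can local steps be combined with acceleration, and can the combination beat methods that take one step per round?***

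**Contributions.** We answer both parts positively.

1. Theorem 1 keeps plain local gradient steps and uniform averaging. With warmup and server momentum, it gives loss $\tilde O(1/(\eta\gamma^2KR^2))$ once $R\ge\tilde\Omega(\sqrt M/\gamma)$, for every $K$ and every final stepsize $\eta>0$.
2. Theorem 2 anchors the local steps and lets the server choose the averaging weights. It gives the same rate for the worst client, with no dependence on $M$. With large $K$, it reaches any loss in $\lceil10/\gamma\rceil$ rounds. Gradient-span methods with one step per round need $\Omega(1/\gamma^2)$ rounds in the worst case.
3. Theorems 3 and 4 are lower bounds. No schedule of stepsizes at most $4$ takes plain Local GD past the $1/(KR)$ rate. The thresholds $\sqrt M/\gamma$ and $1/\gamma$ are necessary for momentum methods and for span algorithms, respectively.

**Table 1.** Rounds needed to reach loss $\epsilon$, with $n$ samples per client. Local methods use final stepsize $\eta=1$. The fixed-$K$ entry for Theorem 2 assumes $K\ge4\log R$.

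| Method | Fixed $K$ | Best $K$ |
|---|---|---|
| Two-Stage Local GD (Crawshaw et al., 2025a) | $\tilde O\big(\frac{KM}{\gamma^4}+\frac1{\gamma^2K\epsilon}\big)$ | $\tilde O\big(\frac{\sqrt M}{\gamma^3\sqrt\epsilon}\big)$ |
| Local GD (Crawshaw et al., 2025b) | $\tilde O\big(\frac{KM}{\gamma^3}+\frac{Mn}{\gamma^2}+\frac1{\gamma^2K\epsilon}\big)$ | $\tilde O\big(\frac{\sqrt M}{\gamma^{5/2}\sqrt\epsilon}+\frac{Mn}{\gamma^2}\big)$ |
| Adaptive GD, $K=1$ (Zhang et al., 2025) | – | $O(1/\gamma^2)$ |
| Normalized momentum, $K=1$ (Ji et al., 2021; Wang et al., 2022) | – | $O\big(\sqrt{\log(Mn/\epsilon)}/\gamma\big)$ |
| **Theorem 1** | $\tilde O\big(\frac{\sqrt M}{\gamma}+\frac1{\gamma\sqrt{K\epsilon}}\big)$ | $\tilde O(\sqrt M/\gamma)$ |
| **Theorem 2** | $\tilde O\big(\frac1{\gamma}+\frac1{\gamma\sqrt{K\epsilon}}\big)$ | $\lceil10/\gamma\rceil$ |
| **Theorem 4** (worst case over $n,\epsilon$) | – | $\Omega(1/\gamma)$ |

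**Organization.** Sections 2 and 3 give background. Sections 4 and 5 treat the two algorithms, Section 6 states the lower bounds, and Section 7 discusses limitations. Complete proofs are in the appendices.

**Notation.** Norms are Euclidean or spectral, $\log$ has base 2, and $\ln$ is the natural logarithm. A tilde hides polylogarithmic factors in $K,R,M,\eta,1/\gamma,1/\epsilon$. None of our upper bounds depends on $n$ or on the dimension.

## 2 Related Work

**Local GD for Logistic Regression.** The closest works are Crawshaw et al. (2025a,b). We use their observation that a small loss forces small curvature and hence small client drift. The second paper leaves open whether local steps can improve on large-stepsize GD. Theorem 2 gives such an improvement for a variant of Local GD.

**Gradient Methods for Separable Data.** On one machine, GD is accelerated by large constant stepsizes (Wu et al., 2024; Gong and Li, 2026), increasing stepsizes (Kale et al., 2026), adaptive stepsizes (Zhang et al., 2025), and momentum (Ji et al., 2021; Wang et al., 2022). Karmarkar et al. (2026) find a separator with $\gamma^{-2/3}$ matrix-vector products, up to polylogarithmic factors that involve the sample size. That bound and our sample-size-free bound are incomparable.

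**Server Momentum and Proximal Updates.** Khaled et al. (2025) analyze Local SGD with outer Nesterov momentum on general convex objectives. Momentum with long memory appears in Orvieto et al. (2019). Combining convexity inequalities across several lags is the idea behind Zames–Falb multipliers (see Lessard et al., 2016).

Our second algorithm uses the local objective of FedProx (Li et al., 2020), its description by Moreau envelopes (Pathak and Wainwright, 2020; Li et al., 2024), and the minimax scheme of Nesterov (2004, Section 2.3). Its inner loop is analyzed in the manner of gradient sliding (Lan, 2016).

## 3 Preliminaries

### 3.1 Problem Setup

Client $m\in[M]$ holds points $x_{m1},\dots,x_{mn}\in\mathbb R^d$ of norm at most 1, with the labels absorbed into the points. We assume that a unit vector $w_*$ satisfies $\langle w_*,x_{mi}\rangle\ge\gamma>0$ for all $m,i$. Nothing else relates the clients. With $\ell(z)=\ln(1+e^{-z})$, let
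$$F_m(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_{mi}\rangle),\qquad F=\frac1M\sum_{m=1}^MF_m .$$

Since $0<\ell''\le|\ell'|\le\ell$ and $\ell''\le1/4$,
$$\|\nabla F_m\|\le F_m,\qquad\|\nabla^2F_m\|\le\min\{F_m,\tfrac14\},\qquad F_m(w')\le e^{\|w'-w\|}F_m(w).\tag{1}$$
The third inequality holds because the first makes $\ln F_m$ 1-Lipschitz.

Given $\eta,K,R$, we set $L=\log(8+\eta KR^2)$ and use the comparator $u=(L/\gamma)w_*$. It satisfies
$$\|u\|=L/\gamma\ge3,\qquad F_m(u)\le e^{-L}\le\frac1{\eta KR^2}\quad\text{for all }m.\tag{2}$$

### 3.2 Baseline Guarantees

Theorem 1 of Crawshaw et al. (2025a) concerns Local GD run with a small stepsize for $r_0$ rounds and then with stepsize $\eta\le4$. It states that
$$F(\hat w)\le\frac{2}{\eta\gamma^2K(R-r_0)},\qquad r_0=\tilde O\Big(\frac{\eta KM}{\gamma^4}+\frac{(\eta KM)^{3/4}}{\gamma^{5/2}}\Big).$$

For methods without local steps, Zhang et al. (2025) prove the following. Let $\gamma<1/6$ and $n>16$. There is a dataset of $n$ points with margin $\gamma$ on which any method whose iterates lie in the span of its past gradients needs at least
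$$\min\Big\{\frac{\ln n}{8\ln2},\frac1{30\gamma^2}\Big\}\tag{3}$$
steps to separate the data. We use these two results only for comparison.

## 4 Convergence of Two-Stage Local GD with Momentum

### 4.1 Statement of Results

Let $N=2^J$ be the largest power of two not exceeding $R/(2L)$. Define
$$\tau=J/N,\qquad\mathcal J=\{1,2,4,\dots,N/2\},\qquad p_j=c/j\quad(j\in\mathcal J),$$
where $c$ is chosen so that $\tau+\sum_{j\in\mathcal J}p_j=1$.

> **Algorithm 1 (Two-Stage Local GD with Momentum).** Set $z_0=0$ and $\bar w_r=0$ for $r\le0$. For $r=1,\dots,R$:
>
> 1. Broadcast $v_r=\tau z_{r-1}+\sum_{j\in\mathcal J}p_j\bar w_{r-j}$, and let $\eta_r=\min\{\eta,\,2^{r/N}/(KR^2)\}$.
> 2. Each client sets $w^m_{r,0}=v_r$ and takes $K$ steps $w^m_{r,k+1}=w^m_{r,k}-\eta_r\nabla F_m(w^m_{r,k})$.
> 3. Set $\bar w_r=\frac1M\sum_mw^m_{r,K}$ and $z_r=z_{r-1}+(\bar w_r-v_r)/\tau$.
>
> Return the average $\hat w$ of $\bar w_r$ over $R/2\le r\le R$.

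The first stage is a geometric warmup. For $r\ge R/2$ we have $2^{r/N}\ge2^L\ge\eta KR^2$, so $\eta_r=\eta$. The algorithm does not need to know $\gamma$.

**Theorem 1.** *Let $\eta>0$, $K\ge1$ and $R\ge2$, and suppose that $R\ge40\sqrt M\,L^2(\log R)^2/\gamma$. Then Algorithm 1 satisfies*
$$F(\hat w)\le\frac{36L^3\log R}{\eta\gamma^2KR^2},\qquad F(\bar w_R)\le\frac{24L^4(\log R)^2}{\eta\gamma^2KR^2}.$$

Solving for $R$ gives the communication cost.

**Corollary 1.** *With $\eta=1$, Algorithm 1 reaches loss $\epsilon$ with $R=\tilde O\big(\sqrt M/\gamma+1/(\gamma\sqrt{K\epsilon})\big)$. For $K=\lceil1/(M\epsilon)\rceil$, this is $\tilde O(\sqrt M/\gamma)$.*

### 4.2 Proof Sketch

A round of Local GD is in general not a gradient step on any function, and accelerated methods accumulate gradient errors. We therefore keep the client drift in exact form.

Let $\mathcal H$ be the space of arrays $W=(W^{m,k})_{m\in[M],\,0\le k<K}$ with entries in $\mathbb R^d$. Equip it with
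$$\langle W,W'\rangle=\frac1{MK}\sum_{m,k}\langle W^{m,k},W'^{m,k}\rangle,\qquad f(W)=\frac1{MK}\sum_{m,k}F_m(W^{m,k}).$$
We identify $\mathbb R^d$ with the constant arrays, on which $f=F$. Let $P$ be the orthogonal projection onto them, which averages all entries. Define $(VW)^{m,k}=\frac1K\sum_{k'<k}W^{m,k'}$. Cauchy–Schwarz gives $\|V\|\le1$, so $U=V-P$ satisfies $\|U\|\le2$.

Write
$$W_r=(w^m_{r,k}),\qquad\lambda_r=\eta_rK,\qquad g_r=\nabla f(W_r)=(\nabla F_m(w^m_{r,k})),\qquad h_r=\lambda_rg_r.$$
The local updates say that $W_r=v_r-Vh_r$ and $\bar w_r=v_r-Ph_r$. Hence
$$\bar w_r=W_r+Uh_r.\tag{4}$$

When rounds $r$ and $r-j$ are compared by convexity, (4) produces an error $\langle h_r,U(h_r-h_{r-j})\rangle$. This error is first order in the difference of gradients. The slack in the convexity inequality is only second order.

**Lemma 1.** *For all $w,w'$ and $m$,*
$$F_m(w')-F_m(w)-\langle\nabla F_m(w),w'-w\rangle\ge\frac{\|\nabla F_m(w')-\nabla F_m(w)\|^2}{2(F_m(w)+F_m(w'))}.$$

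The dyadic lags resolve this mismatch. Summed with weights $1/j$, the first-order errors are controlled by the second-order terms, at the cost of a factor $J=\log N$.

**Lemma 2.** *Let $(h_r)_{r\in\mathbb Z}$ be any finitely supported sequence in $\mathcal H$. Put $Q_j=\sum_r\langle h_r,U(h_r-h_{r-j})\rangle$ and $E_j=\sum_r\|h_r-h_{r-j}\|^2$. Then*
$$\sum_{j\in\mathcal J}\frac{Q_j}j\ge-J\Big(\sum_{j\in\mathcal J}\frac{E_j}j+\frac4N\sum_r\|h_r\|^2\Big).$$

As a result, it suffices to keep $\lambda_rF_m(v_r)$ of order $1/J^2$. Let $b=\tau\|u\|$ and $\phi_r=\lambda_rf(W_r)$.

**Lemma 3.** *Under the assumptions of Theorem 1, let $1\le T\le R$ and suppose that $\lambda_rF(v_r)\le4b^2$ for $1\le r\le T$. Then*
$$\frac34\phi_T+\frac\tau4\sum_{r=1}^T\phi_r+\frac{\tau^2}2\|z_T-u\|^2\le b^2.$$

The conclusion of Lemma 3 implies its hypothesis for round $T+1$, and Theorem 1 follows by induction. Appendix A gives the details.

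## 5 Convergence of Anchored Local GD

Uniform averaging scales the update of a lagging client by $1/M$, and the warmup takes longer as $K$ grows. Our second algorithm avoids both costs.

### 5.1 Statement of Results

Let $\rho=4(\log R)/K$, $\lambda=\eta/\rho$ and $\tau_r=2/(r+1)$.

> **Algorithm 2 (Anchored Local GD).** Set $z_0=\bar w_0=0$. For $r=1,\dots,R$:
>
> 1. Broadcast $v_r=\tau_rz_{r-1}+(1-\tau_r)\bar w_{r-1}$.
> 2. Each client sets $w^m_{r,0}=v_r$ and takes $K$ steps
> $$w^m_{r,k+1}=\frac{w^m_{r,k}-\eta\nabla F_m(w^m_{r,k})+\rho v_r}{1+\rho}.$$
> It sends $\Delta^m_r=v_r-w^m_{r,K}$ and the scalar $\psi^m_r=\lambda F_m(w^m_{r,K})+\frac12\|\Delta^m_r\|^2$.
> 3. With $a^m_r(w)=\psi^m_r+\langle\Delta^m_r,w-v_r\rangle$, set
> $$\bar w_r=\arg\min_w\Big\{\max_ma^m_r(w)+\tfrac12\|w-v_r\|^2\Big\},\qquad z_r=z_{r-1}+\frac{\bar w_r-v_r}{\tau_r}.$$
>
> Return $\bar w_R$.

The optimality condition in step 3 gives $\bar w_r=\sum_m\pi_mw^m_{r,K}$ for a probability vector $\pi$. So the server still averages the client models, with weights found by a quadratic program in $M$ variables.

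**Theorem 2.** *Let $0<\eta\le4$, $R\ge2$ and $K\ge4\log R$. Then Algorithm 2 satisfies*
$$\max_mF_m(\bar w_R)\le\frac{16L^2\log R}{\eta\gamma^2KR^2}\,\big(8+\eta KR^2\big)^{5/(\gamma R)}.$$

The last factor is at most 2 when $R\ge5L/\gamma$. It is at most $\sqrt{2K}\,R$ when $\eta=1$ and $R\ge10/\gamma$. This gives two regimes.

**Corollary 2.** *Under the assumptions of Theorem 2:*

*(a) If $R\ge5L/\gamma$, every client has loss at most $32L^2\log R/(\eta\gamma^2KR^2)$.*

*(b) If $\eta=1$ and $R=\lceil10/\gamma\rceil$, every client has loss at most $3L^2\log R/(\gamma\sqrt K)$. Hence any $\epsilon\in(0,1)$ is reached in $\lceil10/\gamma\rceil$ rounds with $K=\tilde O(1/(\gamma\epsilon)^2)$.*

A loss below $(\ln2)/n$ on every client implies that the data are separated. Comparing (b) with (3), local steps reduce the number of rounds from $\Theta(1/\gamma^2)$ to $O(1/\gamma)$ in the worst case over $n$. This holds however the one-step method chooses its stepsizes and momentum.

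### 5.2 Proof Sketch

We measure progress by the largest Moreau envelope:
$$G_m(w)=\min_y\Big\{\lambda F_m(y)+\tfrac12\|y-w\|^2\Big\},\qquad G=\max_mG_m.$$
The function $G$ is convex and nonnegative. Each client's message provides an almost exact first-order model of its envelope.

**Lemma 4.** *Let $\delta=1/(R^4-1)$. Under the assumptions of Theorem 2, for all $r,m,w$,*
$$a^m_r(w)-\delta\,G_m(v_r)\le G_m(w)\le a^m_r(w)+\tfrac12\|w-v_r\|^2.$$

Nesterov's argument for a maximum of smooth functions then applies, with no dependence on their number.

**Lemma 5.** *Under the assumptions of Theorem 2, $G(\bar w_R)\le4L^2/(\gamma^2R^2)$.*

Each client therefore has a point of loss at most $G(\bar w_R)/\lambda$ within distance $\sqrt{2G(\bar w_R)}$ of $\bar w_R$. By (1), moving from that point to $\bar w_R$ changes the loss only by a multiplicative factor. This preserves the gain $1/\lambda=\tilde O(1/(\eta K))$. Appendix B gives the details.

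## 6 Lower Bounds

First consider methods in which, in round $r$, all clients take $K$ plain gradient steps of a common size $\eta_r\le\eta\le4$ from a broadcast point, the first of which is $0$.

Call such a method *$B$-bounded* if every broadcast point and the output have the form
$$-\sum_{t,k}\beta_{t,k}\,\frac{\eta_t}M\sum_m\nabla F_m(w^m_{t,k}),\qquad\beta_{t,k}\in[0,B],$$
where $t$ ranges over completed rounds. The coefficients may be adaptive and may differ from one point to the next. Algorithm 1 is $R$-bounded, because its iterates are convex combinations of the $z_t$ and $1/\tau\le R$. Heavy-ball and Nesterov server momentum with parameters in $[0,1]$ are also $R$-bounded.

Call the method *momentum-free* if every later broadcast point and the output are convex combinations of earlier averages $\frac1M\sum_mw^m_{t,k}$, $0\le k\le K$. This covers Local GD with any schedule $\eta_r\le\eta$, including Two-Stage Local GD.

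**Theorem 3.** *For $M\ge2$ and $\gamma\le1/4$, there is a dataset with $n=1$ and margin at least $\gamma$ on which:*

*(a) every $B$-bounded method has $F(\hat w)\ge\frac1M(1+4\eta K)^{-8\gamma^2BR/M}$;*

*(b) every momentum-free method has $F(\hat w)\ge1/(M+32\eta\gamma^2KR)$.*

Part (b) shows that the rate in Theorem 1 requires a change to the server. In part (a), taking $B\le R\le\sqrt M/(4\gamma)$ gives $F(\hat w)\ge1/(M\sqrt{1+4\eta K})$. So no $R$-bounded method has a guarantee proportional to $\tilde O(1/K)$ before $\Omega(\sqrt M/\gamma)$ rounds.

Next, a *span algorithm* starts from $0$ and allows each client any number of evaluations of its own gradient per round. Each query must lie in the span of the gradients computed by anyone in earlier rounds and by that client in the current round. The output lies in the span of all computed gradients. Both of our algorithms are of this type.

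**Theorem 4.** *Let $\gamma\le1/7$ and $T=\lfloor1/(7\gamma)\rfloor$. There is a dataset with $M=2$, $n=2^T$ and margin at least $\gamma$ on which every span algorithm with $R<2T$ rounds has $F(\hat w)>2^{-T-2}$.*

Thus the number of rounds in Corollary 2(b) is optimal among span algorithms, up to a universal constant.

## 7 Discussion

**The Role of Local Steps.** In Theorem 1, as in the earlier analyses, $\eta$ and $K$ enter only through their product, so local steps act as a substitute for one large step. Theorem 2 shows that they can do more: by (3), no choice of one-step stepsizes reproduces its guarantee.

**Limitations and Future Work.** Our results concern exact gradients and the training loss, and we have not optimized the logarithms in Theorem 1. The optimality claims concern the round thresholds. We do not claim that $1/(KR^2)$ is the best possible rate, since a server that rescales a separator can reduce the loss at will. Both (3) and Theorem 4 reach their full strength only for exponentially large $n$, and the best joint dependence on $n$, $K$ and $\gamma$ is not determined here. We also do not know whether single-lag Nesterov momentum suffices in Theorem 1.

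## A Proofs for Section 4

### A.1 Proof of Lemma 1

Let $I$ be the interval between two reals $a,a'$, and let $H=\ell(a)+\ell(a')$. On $I$ we have $\ell''\le\ell\le H$. Therefore
$$D:=\ell(a')-\ell(a)-\ell'(a)(a'-a)=\int_I|\ell'(t)-\ell'(a)|\,dt\ge\frac1H\int_I|\ell'(t)-\ell'(a)|\,\ell''(t)\,dt=\frac{(\ell'(a')-\ell'(a))^2}{2H}.$$
Apply this with $a=\langle w,x_{mi}\rangle$ and $a'=\langle w',x_{mi}\rangle$, and call the resulting quantities $D_i,H_i$. By Cauchy–Schwarz,
$$\|\nabla F_m(w')-\nabla F_m(w)\|^2\le\Big(\frac1n\sum_i\sqrt{2H_iD_i}\Big)^2\le2\Big(\frac1n\sum_iH_i\Big)\Big(\frac1n\sum_iD_i\Big).$$
This is the claim. ∎

### A.2 Proof of Lemma 2

Split $h_r-h_{r-2j}$ at $h_{r-j}$ and shift the summation index to obtain
$$Q_{2j}=2Q_j+\sum_r\langle h_r-h_{r-j},U(h_{r-j}-h_{r-2j})\rangle.$$
By Cauchy–Schwarz and $\|U\|\le2$, the last sum is at most $2E_j$. Hence
$$\frac{Q_j}j\ge\frac{Q_{2j}}{2j}-\frac{E_j}j.$$
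Iterating up to lag $N$ gives $Q_j/j\ge Q_N/N-\sum_{i\in\mathcal J}E_i/i$ for each $j\in\mathcal J$. Cauchy–Schwarz also gives $Q_N\ge-4\sum_r\|h_r\|^2$. Summing over the $J$ values of $j$ completes the proof. ∎

### A.3 Parameter Bounds and Local Stability

Assume the hypotheses of Theorem 1. Then $R/(4L)<N\le R/6$, $1\le J\le\log R$, and $1/N\le\tau\le1/2$. Since $\sum_{j\in\mathcal J}1/j=2-2/N$, we have $0<c\le1/2$.

Set $s=4Mb^2$. From $b=JL/(N\gamma)\le4JL^2/(\gamma R)$, the condition on $R$, and (2), we get
$$b\le\frac1{10J\sqrt M},\qquad s\le\frac1{25J^2},\qquad\tau^2\le\frac{b^2}9.\tag{5}$$

The schedule is $\lambda_r=\min\{\eta K,2^{r/N}/R^2\}$. Using $2^x\le1+x$ on $[0,1]$ and $\lambda_1\le2/R^2\le1/N^2$,
$$1\le\frac{\lambda_{r+j}}{\lambda_r}\le1+\frac jN\le2\quad(r\ge1,\ 0\le j\le N),\qquad J\lambda_1\le\tau^2.\tag{6}$$

**Lemma 6.** *If $\lambda_rF(v_r)\le4b^2$, then $\lambda_rF_m(w^m_{r,k})\le s$ for all $m,k$, and*
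$$\phi_r\le4b^2,\qquad\|h_r\|^2\le s\phi_r,\qquad\lambda_rF(\bar w_r)\le1.1\,\phi_r.$$

*Proof.* Since $F_m\le MF$, we have $\lambda_rF_m(v_r)\le s$. Suppose that $F_m(w^m_{r,k})\le F_m(v_r)$. By (1), the next step has length at most $s/K$. Along this step the Hessian has norm at most $e^sF_m(v_r)\le se^s/\eta_r\le1/\eta_r$, so the step does not increase $F_m$.

By induction, $F_m(w^m_{r,k})\le F_m(v_r)$ and $\|w^m_{r,k}-v_r\|\le s$ for all $k\le K$. This proves the first two claims. The third follows from $\lambda_r^2\|\nabla F_m(w^m_{r,k})\|^2\le s\lambda_rF_m(w^m_{r,k})$. Finally, $\|\bar w_r-w^m_{r,k}\|\le2s$, so (1) gives $F(\bar w_r)\le e^{2s}f(W_r)\le1.1f(W_r)$. ∎

### A.4 Proof of Lemma 3

Within this proof, set $h_r=0$ for $r\notin[1,T]$ and $W_r=0$ for $r\le0$. Then (4) holds for all $r\le T$. Write $f_r=f(W_r)$, so that $f_r=\ln2$ for $r\le0$, and let $\Phi=\sum_{r=1}^T\phi_r$. Sums over $j$ range over $\mathcal J$.

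**Step 1: the energy inequality.** For $1\le r\le T$, the algorithm gives $z_r=z_{r-1}-Ph_r/\tau$ and
$$\tau(z_{r-1}-u)=Ph_r+\tau(\bar w_r-u)+\sum_jp_j(\bar w_r-\bar w_{r-j}).$$
Since $\langle Ph_r,w\rangle=\langle h_r,w\rangle$ for constant arrays $w$,
$$\begin{aligned}\frac{\tau^2}2\big(\|z_{r-1}-u\|^2-\|z_r-u\|^2\big)&=\tau\langle Ph_r,z_{r-1}-u\rangle-\tfrac12\|Ph_r\|^2\\&\ge\tau\langle h_r,\bar w_r-u\rangle+\sum_jp_j\langle h_r,\bar w_r-\bar w_{r-j}\rangle.\end{aligned}$$

Let $D_{r,j}=f_{r-j}-f_r-\langle g_r,W_{r-j}-W_r\rangle\ge0$. By (4), convexity of $f$, and Lemma 6,
$$\langle h_r,\bar w_r-u\rangle\ge\lambda_r(f_r-F(u))-2s\phi_r,$$
$$\langle h_r,\bar w_r-\bar w_{r-j}\rangle=\lambda_r(f_r-f_{r-j}+D_{r,j})+\langle h_r,U(h_r-h_{r-j})\rangle.$$
Put $D_j=\sum_{r=1}^T\lambda_rD_{r,j}$. Summing over $r$ gives
$$\frac{b^2}2-\frac{\tau^2}2\|z_T-u\|^2\ge A_1+A_2-2s\tau\Phi,\tag{7}$$
where
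$$A_1=\sum_{r=1}^T\lambda_r\Big(f_r-\tau F(u)-\sum_jp_jf_{r-j}\Big),\qquad A_2=c\sum_j\frac{D_j+Q_j}j.$$

**Step 2: the function values.** For $1\le t<T$, the total coefficient with which $f_t$ is subtracted in $A_1$ is, by (6), at most
$$\sum_jp_j\lambda_{t+j}\le\lambda_t\Big(1-\tau+\frac{cJ}N\Big)\le\Big(1-\frac\tau2\Big)\lambda_t.$$
The value $f_T$ is never subtracted. The terms with $r-j\le0$ total at most $\sum_jp_j\cdot j\cdot2\lambda_1\ln2\le J\lambda_1\le\tau^2$. By (2), the comparator terms total at most $\tau\eta KR\,F(u)\le\tau/R\le\tau^2$. Hence
$$A_1\ge\Phi-\Big(1-\frac\tau2\Big)(\Phi-\phi_T)-2\tau^2\ge\frac34\phi_T+\frac\tau2\Phi-\frac29b^2.\tag{8}$$

**Step 3: the drift.** Suppose that $1\le r-j<r\le T$. Lemma 6 and (6) give
$$\lambda_r\big(F_m(w^m_{r,k})+F_m(w^m_{r-j,k})\big)\le3s.$$
Applying Lemma 1 to each entry yields $\lambda_r^2\|g_r-g_{r-j}\|^2\le6s\lambda_rD_{r,j}$. Now
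$$h_r-h_{r-j}=\lambda_r(g_r-g_{r-j})+\Big(\frac{\lambda_r}{\lambda_{r-j}}-1\Big)h_{r-j},$$
so
$$\|h_r-h_{r-j}\|^2\le12s\lambda_rD_{r,j}+2s(j/N)^2\phi_{r-j}.$$

There are at most $2j$ integers $r$ for which exactly one of $r$ and $r-j$ lies in $[1,T]$. By Lemma 6, each contributes at most $4sb^2$ to $E_j$. Thus
$$E_j\le12sD_j+2s(j/N)^2\Phi+8jsb^2.$$
Apply Lemma 2, using $\sum_jj\le N$, $\sum_r\|h_r\|^2\le s\Phi$ and $J/N=\tau$:
$$A_2\ge c\Big((1-12Js)\sum_j\frac{D_j}j-6s\tau\Phi-8J^2sb^2\Big)\ge-3s\tau\Phi-\frac4{25}b^2.\tag{9}$$
The last step uses (5) and $c\le1/2$.

Substitute (8) and (9) into (7). The lemma follows because $\frac12-5s\ge\frac14$ and $\frac12+\frac29+\frac4{25}<1$. ∎

### A.5 Proof of Theorem 1

We show by induction that $\lambda_rF(v_r)\le4b^2$ for all $r\le R$. For $r=1$ we have $v_1=0$, and $\lambda_1\ln2\le b^2/9$ by (5) and (6).

Suppose that the claim holds through round $T$. Lemmas 3 and 6, applied at each $1\le t\le T$, give
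$$\lambda_tF(\bar w_t)\le1.1\cdot\tfrac43b^2\le\tfrac32b^2,\qquad\|z_t-u\|\le\sqrt2\|u\|.\tag{10}$$
The identity $\bar w_t=\tau z_t+\sum_jp_j\bar w_{t-j}$ then shows that every $\bar w_t$ with $t\le T$ also lies within $\sqrt2\|u\|$ of $u$.

If $T<R$, write $v_{T+1}=y+\tau(z_T-y)$, where $y=\sum_jp_j\bar w_{T+1-j}/(1-\tau)$ is a convex combination of earlier iterates. Then $\|v_{T+1}-y\|\le2\sqrt2\,b$.

For each $j\in\mathcal J$ we have $\lambda_{T+1}F(\bar w_{T+1-j})\le3b^2$. This follows from (6) and (10) when $j\le T$, and from $\lambda_{T+1}\le2\lambda_1$ otherwise. By convexity, (1) and $b\le1/10$,
$$\lambda_{T+1}F(v_{T+1})\le3b^2e^{2\sqrt2/10}\le4b^2.$$
This completes the induction.

Since $\lambda_R=\eta K$ and $b\le4L^2\log R/(\gamma R)$, (10) gives the bound on $F(\bar w_R)$. The output $\hat w$ averages at least $R/2$ rounds, each with $\lambda_r=\eta K$. So convexity and Lemmas 3 and 6 give
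$$F(\hat w)\le\frac{2.2}{\eta KR}\sum_{r=1}^R\phi_r\le\frac{8.8\,b^2}{\tau\eta KR}=\frac{8.8\,\tau L^2}{\eta\gamma^2KR}\le\frac{36L^3\log R}{\eta\gamma^2KR^2},$$
where the last step uses $\tau\le4L\log R/R$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 4

Fix $r,m$ and drop them from the notation for the iterates and messages. Let $\Psi(y)=\lambda F_m(y)+\frac12\|y-v\|^2$, so that $\psi=\Psi(w_K)$. The iterate $w_{k+1}$ minimizes the $(1+\rho)$-strongly convex function
$$S_k(y)=\eta\big(F_m(w_k)+\langle\nabla F_m(w_k),y-w_k\rangle\big)+\frac\rho2\|y-v\|^2+\frac12\|y-w_k\|^2.$$
Since $\eta F_m$ is convex and 1-smooth, $\rho\Psi(y)\le S_k(y)\le\rho\Psi(y)+\frac12\|y-w_k\|^2$. Hence, for all $y$,
$$\rho\Psi(w_{k+1})+\frac{1+\rho}2\|y-w_{k+1}\|^2\le\rho\Psi(y)+\frac12\|y-w_k\|^2.$$

Taking $y=w_k$ shows that $\Psi(w_k)$ is nonincreasing. For general $y$, multiply by $(1+\rho)^{k-K}$ and sum over $0\le k<K$. With $\xi=(1+\rho)^{-K}$, this gives
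$$(1-\xi)\psi+\tfrac12\|y-w_K\|^2\le(1-\xi)\Psi(y)+\tfrac\xi2\|y-v\|^2\le\lambda F_m(y)+\tfrac12\|y-v\|^2.$$
Substitute $w_K=v-\Delta$ and add $\frac12\|y-w\|^2$ to both sides:
$$\lambda F_m(y)+\tfrac12\|y-w\|^2\ge(1-\xi)\psi+\langle\Delta,w-v\rangle+\tfrac12\|y-w+\Delta\|^2.$$

Minimizing over $y$ gives $G_m(w)\ge a(w)-\xi\psi$. At $w=v$, this says $\psi\le G_m(v)/(1-\xi)$. Since $\rho\le1$, we have $1+\rho\ge2^\rho$, so $\xi\le R^{-4}$ and $\xi/(1-\xi)\le\delta$. This proves the lower bound.

For the upper bound, choose $y=w_K$ in the definition of $G_m(w)$ and expand $\frac12\|w-v+\Delta\|^2$. ∎

### B.2 Proof of Lemma 5

The server minimizes a 1-strongly convex function. Together with both sides of Lemma 4, this gives, for every $w$,
$$G(\bar w_r)\le G(w)+\delta G(v_r)+\tfrac12\|w-v_r\|^2-\tfrac12\|w-\bar w_r\|^2.$$
Take $w=(1-\tau_r)\bar w_{r-1}+\tau_ru$. Then $w-v_r=\tau_r(u-z_{r-1})$ and $w-\bar w_r=\tau_r(u-z_r)$.

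Define $\Gamma_0=\frac12\|u\|^2$ and $\Gamma_r=G(\bar w_r)/\tau_r^2+\frac12\|z_r-u\|^2$. We have $\tau_1=1$, and $(1-\tau_r)/\tau_r^2\le1/\tau_{r-1}^2$ for $r\ge2$. Convexity and nonnegativity of $G$ therefore give
$$\Gamma_r\le\Gamma_{r-1}+\frac{G(u)}{\tau_r}+\frac{\delta\,G(v_r)}{\tau_r^2}.\tag{11}$$
By (2) and $\lambda\le\eta K$, every $w$ satisfies $G(w)\le R^{-2}+\frac12\|w-u\|^2$. Also, for $R\ge2$,
$$\sum_{r\le R}\frac1{\tau_r}\le R^2,\qquad\delta\sum_{r\le R}\frac1{\tau_r^2}\le\frac{R(R+1)^2}{4(R^4-1)}\le\frac3{10}.$$

We claim that $\Gamma_r\le\|u\|^2$ for all $r\le R$. Suppose that this holds before round $r$. Then $z_0,\dots,z_{r-1}$ lie within $\sqrt2\|u\|$ of $u$. Since $\bar w_t=(1-\tau_t)\bar w_{t-1}+\tau_tz_t$, the points $v_1,\dots,v_r$ are convex combinations of them. Hence $G(v_t)\le\frac14+\|u\|^2$ for $t\le r$. Summing (11) and using $\|u\|^2\ge9$,
$$\Gamma_r\le\tfrac12\|u\|^2+1+\tfrac3{10}\big(\tfrac14+\|u\|^2\big)\le\|u\|^2.$$
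Thus $G(\bar w_R)\le\tau_R^2\|u\|^2\le4L^2/(\gamma^2R^2)$. ∎

### B.3 Proof of Theorem 2

Fix $m$, and let $y$ attain the minimum defining $G_m(\bar w_R)$. Lemma 5 gives
$$F_m(y)\le\frac{4L^2}{\lambda\gamma^2R^2}=\frac{16L^2\log R}{\eta\gamma^2KR^2},\qquad\|y-\bar w_R\|\le\frac{\sqrt8\,L}{\gamma R}.$$
By (1) and $e^{\sqrt8}\le2^5$, we get $F_m(\bar w_R)\le2^{5L/(\gamma R)}F_m(y)$. Since $2^L=8+\eta KR^2$, this is the claim. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 3

We use two nearly opposite points, as in the examples of Wu et al. (2024) and Crawshaw et al. (2025a). Clients 1 and 2 hold $(2\gamma,\pm\sqrt{1-4\gamma^2},0)$, and all other clients hold $(0,0,1)$. The unit vector $(1,0,1)/\sqrt2$ has margin at least $\gamma$. Let $\theta=8\gamma^2/M\le1$.

By symmetry and induction, every broadcast point, client average and output has second coordinate zero and first coordinate nonnegative. Such a point has the same inner product $\mu\ge0$ with the data of clients 1 and 2. Call $\mu$ its *score*. The point's loss is at least
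$$\frac2M\,\ell(\mu)\ge\frac{e^{-\mu}}M.\tag{12}$$

Consider a round that starts at score $\mu_0$. For clients 1 and 2, the inner product of the local iterate with the client's own data point follows $\mu_{k+1}=\mu_k+\eta_r/(1+e^{\mu_k})$. Each increment lies in $[0,2]$, where $e^x\le1+4x$. Hence $e^{\mu_{k+1}}\le e^{\mu_k}+4\eta$, and
$$0\le\mu_k-\mu_0\le\ln(1+4\eta Ke^{-\mu_0})\qquad(k\le K).\tag{13}$$
The $k$-th local step, averaged over all clients, adds $\theta(\mu_{k+1}-\mu_k)$ to the score.

(a) By (13), the output has score at most $\theta BR\ln(1+4\eta K)$. Apply (12).

(b) A client average in this round has score $\mu=\mu_0+\theta(\mu_k-\mu_0)$. By (13) and $(1+x)^\theta\le1+\theta x$, it satisfies $e^\mu\le e^{\mu_0}+4\theta\eta K$. Convex combinations do not increase the largest score. So the output has $e^\mu\le1+4\theta\eta KR$, and (12) completes the proof. ∎

### C.2 Proof of Theorem 4

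We adapt the alternating chain of Arjevani and Shamir (2015) to classification. Let $d=2T+1$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Let $I_1$ and $I_2$ be the odd and even elements of $[2T]$. Client $m$ holds the $2^T$ points
$$x_{m,\sigma}=\frac1{2\sqrt T}\Big(\frac{\mathbf e_1}2+\sum_{i\in I_m}\sigma_i(\mathbf e_i-\mathbf e_{i+1})\Big),\qquad\sigma\in\{\pm1\}^{I_m}.$$
Their norms are at most $(\frac12+\sqrt{2T})/(2\sqrt T)\le1$. The unit vector $(1,\dots,1)/\sqrt d$ has margin $1/(4\sqrt{Td})\ge1/(7T)\ge\gamma$.

Let $X_j=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$ for $j\ge1$. If $w\in X_j$ and $i>j$, then $\langle w,x_{m,\sigma}\rangle$ does not depend on $\sigma_i$. The terms involving $\mathbf e_i-\mathbf e_{i+1}$ therefore cancel in $\nabla F_m(w)$. The terms with $i<j$ lie in $X_j$. So $\nabla F_m$ maps $X_j$ into $X_j$ whenever $j\notin I_m$.

Neither $I_m$ contains both $j$ and $j+1$. Hence a round that starts with all known vectors in $X_j$ ends with all known vectors in $X_{j+1}$. After $R<2T$ rounds, the output lies in $X_{R+1}\subseteq X_{2T}$, so $\hat w_d=0$. Consequently,
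$$\min_\sigma\langle\hat w,x_{1,\sigma}\rangle+\min_\sigma\langle\hat w,x_{2,\sigma}\rangle=\frac1{2\sqrt T}\Big(\hat w_1-\sum_{i=1}^{2T}|\hat w_i-\hat w_{i+1}|\Big)\le0.$$
One of the $2^{T+1}$ data points therefore has loss at least $\ln2$, which gives $F(\hat w)\ge2^{-T-1}\ln2>2^{-T-2}$. ∎
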